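# Sharp Threshold and Cost Asymptotics for Mismatched CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM rule with arbitrary increments is tuned to minimize mean delay plus $\kappa$ times mean eagerness. Cooper and Meyn state that the optimal threshold and cost are affine in $\log\kappa+\frac12\log\log\kappa$, up to $o(1)$. We show that this fails even for Gaussian observations and a geometric prior, and we determine both quantities up to $o(1)$ for a broad class of hidden Markov models. The result allows every prior with a positive finite survival exponent, change times that depend on the observations, increments of infinite memory, and pre-change drift of either sign. If $\mathsf P\{\tau_a>n\}\sim b_0n^be^{-\varrho n}$, the coefficient $\frac12$ is replaced by $b$. In Shiryaev's model, the excess cost of the best CUSUM rule over the Bayes rule converges to a positive constant, which we identify in terms of a relative entropy.

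## 1 Introduction

In quickest change detection, the law of an observation sequence $\{Y_n\}$ changes at a random time $\tau_a$, and an alarm is raised at a stopping time $\tau_s$. Page's CUSUM rule [15] is
$$
\mathcal X_0=0,\qquad \mathcal X_n=(\mathcal X_{n-1}+F_n)_+,\qquad \tau_s=\min\{n:\mathcal X_n\ge H\}. \tag{1}
$$
It is *mismatched* when the increments $F_n$ need not be log-likelihood ratios. Cooper and Meyn [6] measure its performance by
$$
\bar J(H,\kappa)=\mathsf{MDD}(H)+\kappa\,\mathsf{MDE}(H),\qquad \bar J^*(\kappa)=\inf_{H>0}\bar J(H,\kappa),
$$
where $\mathsf{MDD}=\mathsf E[(\tau_s-\tau_a)_+]$ is the mean delay and $\mathsf{MDE}=\mathsf E[(\tau_a-\tau_s)_+]$ is the mean eagerness.

They consider two settings. In the *conditionally independent* (C.I.) model, the change time and the pre- and post-change processes are independent. In the *POMDP model*, $\tau_a$ is the absorption time of a hidden Markov chain. In both, the prior has a survival exponent
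$$
\varrho=-\lim_{n\to\infty}n^{-1}\log\mathsf P\{\tau_a>n\}\in(0,\infty). \tag{2}
$$

Their main result [6, Prop. 3.1 and Cor. 3.2] asserts that the optimal threshold and cost satisfy
$$
\bar H^*(\kappa)=\frac{\log\kappa+b\log\log\kappa+\beta}{\theta_+}+o(1),\qquad
\bar J^*(\kappa)=\frac{\log\kappa+b\log\log\kappa+\alpha}{m_1\theta_+}+o(1), \tag{3}
$$
with $b=\frac12$ for every prior satisfying (2). Here $m_1$ is the post-change drift and $\theta_+$ (their $\upsilon_+$) is a large deviations exponent. Their proof replaces each term of a sum by its logarithmic asymptotics. This loses a factor of order $H^{-1/2}$, as well as the subexponential part of the prior. Section 3.2 gives an elementary counterexample.

**Contributions**

**1.** *Approximations with vanishing error for every prior satisfying (2).* Prop. 3.2 determines the optimal threshold and cost up to $o(1)$. The correction to the leading term is an explicit local average of
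$$
w_n:=e^{\varrho n}\,\mathsf P\{\tau_a>n\}.
$$
If $w_n\sim b_0n^b$, then (3) holds with this $b$ and with new constants $\alpha,\beta$. In particular $b=0$ for geometric priors and for the POMDP model.

**2.** *A larger class of rules.* The theory in [6] requires increments of finite memory with negative pre-change drift. We remove both restrictions. Prop. 5.1 covers the filter-based test whose analysis is left open in [6, §5.2].

**3.** *The exact loss from using CUSUM.* In Shiryaev's model, Prop. 4.1 identifies the limiting difference between the cost of the best CUSUM rule and the minimum over all stopping times.

Our hypotheses are not implied by those of [6]. We require hidden Markov observations, irreducible before and after the change, and a non-arithmetic or non-lattice condition. We do not treat every stationary process that satisfies a sample-path large deviations principle.

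**Literature** The criterion, the exponent $\theta_+$, the rate function $G$ below, and the outline of the optimization over $H$ come from [6].

First-order Bayesian theory under (2) is due to Tartakovsky and Veeravalli [20]. Higher-order approximations for Shiryaev's rule with a geometric prior appear in [20] and, for hidden Markov models, in [9]. Dayanik and Yamazaki [7] study posterior-based rules for absorption times. These works use the true likelihoods.

For i.i.d. data and a geometric prior, the asymptotics of CUSUM are accessible to classical renewal theory [19]. Sharp tail estimates for reflected walks and maximal segmental sums are found in [2, 5, 11]. Our local estimate (15) is of this kind, and its Fourier proof follows [1, 3, 4]. The operator methods are adapted from [10, 12, 16]; Lalley [14] used such operators for renewal theory with infinite memory. The step that connects these tools to CUSUM is the factorization in Lemma A.3.

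**Organization** Section 2 describes the model and Section 3 states the main results. Section 4 compares CUSUM with the Bayes rule. Section 5 checks the assumptions for the examples of [6], and Section 6 concludes. The proofs of the main results are in the Appendix.

## 2 A Common Markov Model

### 2.1 Notation

Let $\Omega=\Omega_0\cup\Omega_1$ be a partition of a standard Borel space. Let $P$ be a Markov kernel for which $\Omega_1$ is absorbing, and $R$ a Markov kernel from $\Omega_0$ to $\Omega_1$, extended by zero on $\Omega_1$. Let $T\in\{1,2,\dots,\infty\}$ be a random clock.

Given $T$, the chain $\Phi$ starts with law $\nu$ and moves according to $P$, with one exception: if $\Phi_{T-1}\in\Omega_0$, then $\Phi_T$ is drawn from $R(\Phi_{T-1},\cdot)$. Put $Y_n=h(\Phi_n)$ and $\tau_a=\min\{n:\Phi_n\in\Omega_1\}$.

- The POMDP model is the case $T=\infty$.
- The C.I. hidden Markov model with an arbitrary prior is the case in which $\Omega_0$ is closed under $P$ and $R(x,\cdot)$ is the invariant law on $\Omega_1$.

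For finite strings over $\Omega$ and $k\ge1$, write $x\sim_kx'$ if their last $k$ entries agree. A measurable function $g$ of strings has *fading memory* if it is bounded and, for some $r\in(0,1)$, satisfies $|g(x)-g(x')|\le Cr^k$ whenever $x\sim_kx'$. We take
$$
F_n=f(\Phi_{n-1},\Phi_n)+g(\Phi_0^n),
$$
where $g$ has fading memory and $f$ is measurable and may be unbounded. Set
$$
S_n=\sum_{j=1}^nF_j,\qquad M_n=\max_{l\le n}\mathcal X_l=\max_{0\le j\le l\le n}(S_l-S_j).
$$

### 2.2 Assumptions

**Assumption A.**

(i) The limit (2) exists in $(0,\infty)$.

(ii) There are a measurable $V\ge1$, a measure $\mu$ with $\mu(V)+\nu(V)<\infty$, a number $\eta>0$ and a bounded open interval $\mathcal I\ni0$ such that
$$
\begin{aligned}
e^{\eta|f(x,y)|}(P+R)(x,dy)&\le V(x)\mu(dy)&&\text{on }\Omega\times\Omega,\\
e^{\theta f(x,y)}P(x,dy)&\le V(x)\mu(dy)&&\text{on }\Omega_0\times\Omega_0,\quad\theta\in\mathcal I .
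\end{aligned}
$$

(iii) For some $m\ge1$, and all $i\in\{0,1\}$ and $x\in\Omega_i$, the restrictions of $P^m(x,\cdot)$ and $\mu$ to $\Omega_i$ are equivalent.

By Lemma A.1, the limits
$$
\Upsilon_0(\theta)=\lim_n\tfrac1n\log\mathsf E[e^{\theta S_n}\mid\tau_a>n],\qquad
\Upsilon_1(\theta)=\lim_n\tfrac1n\log\mathsf E[e^{\theta S_n}\mid\Phi_0=x],\quad x\in\Omega_1,
$$
then exist and are analytic on $\mathcal I$ and $(-\eta,\eta)$ respectively.

(iv) $m_1:=\Upsilon_1'(0)>0$, and $\Upsilon_0(\theta_+)=\varrho$ for some $\theta_+>0$ in $\mathcal I$.

(v) $F$ is non-arithmetic on $\Omega_0$ and on $\Omega_1$, as defined next.

"Almost every path in $\Omega_i$" refers to the measure $\mu(dy_0)P(y_0,dy_1)\cdots P(y_{n-1},dy_n)$ on $\Omega_i^{n+1}$. We call $F$ *lattice on $\Omega_i$* if there are $t\ne0$, $a\in\mathbb R$, a sequence $\varepsilon_k\to0$ and a complex function $U$ with fading memory and $|U|\le1$, such that
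$$
\Big|1-\overline{U(\Phi_0^k)}\,U(\Phi_0^n)\,e^{\mathrm it(S_n-S_k)-\mathrm ia(n-k)}\Big|\le\varepsilon_k \tag{4}
$$
for all $n>k$ and almost every path in $\Omega_i$. We call $F$ *arithmetic* if this is possible with $a=0$.

For i.i.d. increments these are the usual notions. Indeed, approximate $U(\Phi_0^n)$ by a function of the last $k$ states and take expectations with $n=2k$ and $n=2k+1$. Letting $k\to\infty$ gives $\mathsf Ee^{\mathrm i(tF_1-a)}=1$. The converse holds with $U=1$.

Some condition like (v) is needed, because integer increments make $\mathsf{MDD}$ a step function. Condition (ii) is automatic for finite $\Omega$, and is an exponential moment condition for i.i.d. data. By convexity,
$$
\check m_+:=\Upsilon_0'(\theta_+)>0 .
$$
No sign is imposed on the pre-change drift $\Upsilon_0'(0)$.

## 3 Performance of Mismatched CUSUM

### 3.1 Performance approximations

The approximations involve the constants
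$$
c_0=\lim_ne^{-\varrho n}\,\mathsf E[e^{\theta_+M_n}\mid\tau_a>n],\qquad
d_1=\lim_n\mathsf E[M_n-m_1(n-\tau_a)], \tag{5}
$$
and
$$
\mathcal V=\frac12+\frac{\Upsilon_1''(0)}{2m_1^2}-\frac{d_1}{m_1}.
$$
Unlike the overshoot constant of [6], $\mathcal V$ accounts for the value of the statistic when the change occurs.

We define a function $\Psi$ in each of two cases.

**Case P (polynomial correction).** Here $w_n\sim b_0n^b$ with $b_0>0$ and $b\in\mathbb R$. Put $\Psi(H)=b_0(H/\check m_+)^b$.

**Case G (general prior).** Here the prior is subject only to (2), and $F$ is non-lattice on $\Omega_0$. Then $\gamma^2:=\Upsilon_0''(\theta_+)/\check m_+^3$ is positive, and we put
$$
\Psi(H)=\frac1{\sqrt{2\pi\gamma^2H}}\sum_{n\ge0}w_ne^{-HG(n/H)},\qquad
G(s)=\sup_{\theta\in\mathcal I}\{\theta-\theta_+-s[\Upsilon_0(\theta)-\varrho]\}. \tag{6}
$$
The function $G$ is convex and non-negative. It vanishes at $s^*=1/\check m_+$, where $G''(s^*)=1/\gamma^2$. Thus $\Psi(H)$ averages $w_n$ around $n=s^*H$, with weights whose sum tends to one.

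**Proposition 3.1 (Delay and eagerness).** *Under Assumption A the limits (5) exist and are finite, and $c_0>0$. In either case, as $H\to\infty$,*
$$
\mathsf{MDD}(H)=\frac H{m_1}+\mathcal V+o(1),\qquad
\mathsf{MDE}(H)\sim\frac{c_0}{\theta_+\check m_+}\,\Psi(H)\,e^{-\theta_+H}. \tag{7}
$$
*Moreover, $\log\Psi(H)=o(H)$, and $\Psi(H+a)/\Psi(H)\to1$ uniformly for bounded $a$.*

The next proposition is the main result.

**Proposition 3.2 (Optimal threshold and cost).** *Suppose Assumption A holds, in Case P or Case G. For large $\kappa$ the equation*
$$
\theta_+H=\log\kappa+\log\Psi(H)+\log(c_0m_1/\check m_+) \tag{8}
$$
*has a solution $H_\kappa\ge1$. For any choice of such solutions,*
$$
\bar J^*(\kappa)=\frac{H_\kappa}{m_1}+\frac1{m_1\theta_+}+\mathcal V+o(1).
$$
*Thresholds $H(\kappa)$ satisfy $\bar J(H(\kappa),\kappa)-\bar J^*(\kappa)\to0$ if and only if $H(\kappa)-H_\kappa\to0$.*

Solving (8) in Case P gives the following.

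**Corollary 3.3.** *In Case P, the expansions (3) hold, with $\bar H^*(\kappa)$ any threshold whose cost is within $o(1)$ of the infimum, and with*
$$
\beta=\log\frac{b_0c_0m_1}{\check m_+}-b\log(\theta_+\check m_+),\qquad \alpha=1+\beta+m_1\theta_+\mathcal V .
$$
*A POMDP model satisfying Assumption A is in Case P with $b=0$.*

The last assertion follows from (11) below.

Other priors give larger corrections. If $\mathsf P\{\tau_a>n\}=\exp(-\varrho n-n^a)$ with $0<a<1$, then (6) gives $\log\Psi(H)\sim-(s^*H)^a$. The second term of the cost then has order $(\log\kappa)^a$. Hence (2) alone does not determine even the order of that term.

### 3.2 An elementary counterexample

*Shiryaev's model* is the C.I. model with i.i.d. observations of laws $\pi_0$ and $\pi_1$, and with $\mathsf P\{\tau_a>n\}=e^{-\varrho n}$. Write $p=1-e^{-\varrho}$ and $L=\log(d\pi_1/d\pi_0)$. Let $\mathsf P_i$ be the law under which all observations have distribution $\pi_i$.

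Take $\pi_0=N(0,1)$, $\pi_1=N(1,1)$, $\varrho<\frac12$ and $F_n=L(Y_n)+\varrho$. The hypotheses of [6, Prop. 3.1] hold, with $\theta_+=1$. Since $e^{\mathcal X_n}\le1+e^{\mathcal X_{n-1}+F_n}$, the process
$$
e^{-\varrho n}\big[e^{\mathcal X_n}+(e^\varrho-1)^{-1}\big]
$$
is a $\mathsf P_0$-supermartingale with initial value $1/p$. Optional stopping gives
$$
\mathsf{MDE}(H)=p^{-1}\mathsf E_0[e^{-\varrho\tau_s}]\le p^{-2}e^{-H}.
$$
Wald's identity and boundedness of the mean overshoot give $\mathsf{MDD}(H)\le H/m_1+C$. Choosing $H=\log\kappa$ yields $\bar J^*(\kappa)\le m_1^{-1}\log\kappa+O(1)$, which contradicts (3) with $b=\frac12$.

The discrepancy is hard to see in simulation, since $\frac12\log\log\kappa$ varies by less than $0.45$ over $25\le\kappa\le2000$.

## 4 Optimizing CUSUM

Consider Shiryaev's model with distinct, equivalent laws $\pi_0,\pi_1$, and increments $F(Y_n)$. Jensen's inequality gives
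$$
m_1\theta_+\le\varrho+D(\pi_1\|\pi_0),
$$
with equality exactly when $\theta_+F=L+\varrho$; compare [6, Lemma 3.4]. If $\varrho>D(\pi_0\|\pi_1)$, this optimizer has positive pre-change drift and is excluded by the sign constraint in [6, §4]. Prop. 3.2 shows that the constraint can be dropped, and that imposing it in this regime worsens the leading term.

We now compare this best CUSUM rule with the minimal cost $J^{\rm opt}(\kappa)$ over all stopping times. For $F=L+\varrho$, the law $\mathsf P^Y$ of the whole sequence $(Y_n)_{n\ge1}$ has the first density below. Define $\mathsf P^{\max}$ by the second:
$$
\frac{d\mathsf P^Y}{d\mathsf P_1}=p\sum_{j\ge0}e^{-S_j},\qquad
\frac{d\mathsf P^{\max}}{d\mathsf P_1}=\frac{\max_{j\ge0}e^{-S_j}}{\mathsf E_1[\max_{j\ge0}e^{-S_j}]}.
$$
The first law sums over the change time. The second maximizes over it, and is a prior-weighted form of Shtarkov's normalized maximum likelihood [18].

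**Proposition 4.1 (Loss relative to the Bayes rule).** *Suppose that $\pi_0(e^{\theta L})<\infty$ for $\theta$ in a neighborhood of $[0,1]$, and that $F=L+\varrho$ is non-arithmetic. Then*
$$
\lim_{\kappa\to\infty}\big[\bar J^*(\kappa)-J^{\rm opt}(\kappa)\big]
=\frac{D(\mathsf P^Y\|\mathsf P^{\max})}{\varrho+D(\pi_1\|\pi_0)}\in(0,\infty).
$$

## 5 Examples

### 5.1 Model 1. Gaussian autoregression

In [6, §5.1] the transition density $p_i(x,\cdot)$ is $N(A^ix,1)$, with $A^0=0.3$ and $A^1=0.6$. Here $g=0$ and
$$
f(x,y)=\log\frac{q(y-A^1x)}{q(y-A^0x)}+\text{const},
$$
where $q$ is a standard Gaussian, Laplace or Student density.

Both transition densities and both stationary densities are at most $e^{0.05x^2-0.1y^2}$. Take $V(x)=e^{0.06x^2}$ and $\mu(dy)=Ce^{-0.09y^2}dy$ on each $\Omega_i$. For the Laplace and Student choices, $|f|\le C(1+|x|)$, so A(ii) holds for any bounded $\mathcal I$. For the Gaussian choice, $f$ is quadratic and $e^{\theta f}p_0\le C(p_0+p_1)$ for $0\le\theta\le1$, so A(ii) holds with $\mathcal I=(-\eta,1+\eta)$. Condition A(iii) is immediate.

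If (4) held, varying one state far from both ends of the path would show, by continuity, that $f(0,y)+f(y,0)$ is constant in $y$. It is not, so $F$ is non-lattice on both $\Omega_0$ and $\Omega_1$.

Prop. 3.2 therefore applies to all three tests and any prior satisfying (2), whenever A(iv) holds. For the Gaussian choice with constant $\varrho$, A(iv) holds with $\theta_+=1$.

### 5.2 Model 2. Increments computed by a filter

In [6, §5.2] the hidden chain has pre-change states $0,1$ and an absorbing state $2$. The observations are binary, with emission probabilities $e(1|0)=0.2$ and $e(1|1)=e(1|2)=0.8$. Test 2c uses
$$
F_n=\log\frac{e(Y_n|2)}{\mathring p(Y_n\mid Y_0^{n-1})}+\varrho .
$$
Here $\mathring p$ is the law of the observations when the hidden chain follows $\mathring Q$, the Doob transform of the pre-change matrix. This $2\times2$ matrix is positive and invertible.

**Proposition 5.1 (Infinite memory).** *Test 2c satisfies Assumption A with $\theta_+=1$ and $\check m_+=m_1$. Hence (3) holds with $b=0$ and $\beta=\log(b_0c_0)$.*

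**Proof.** Conditions (i)–(iii) are immediate. Let $D_y=\operatorname{diag}(e(y|0),e(y|1))$ and $A_y=\mathring QD_y$. Positive matrices contract Hilbert's projective metric, so $F$ has fading memory.

The law of $Y_0^n$ given $\tau_a>n$ is within constant factors of $\mathring p$. A change of measure therefore gives $\Upsilon_0(\theta)=\varrho+\Upsilon_1(\theta-1)$. Thus $\theta_+=1$ and $m_1=\check m_+>0$.

Suppose (4) holds on either $\Omega_i$. Apply it to the periodic observation word $0^n1$, with the hidden state held fixed. The sum of $F$ over one period converges to $-\log\rho_n$ plus an affine function of $n$, where $\rho_n$ is the Perron root of $A_0^nA_1$. So the second differences of $\log\rho_n$ lie in $(2\pi/t)\mathbb Z$.

Let $\lambda$ be the Perron root of $A_0$, and $c>0$ the corresponding diagonal entry of $A_1$ in an eigenbasis of $A_0$. Then $\rho_n/\lambda^n\to c$. The second differences tend to zero, so they vanish eventually, and $\rho_n=c\lambda^n$ for large $n$.

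A diagonal entry of $A_0^nA_1$ is therefore an eigenvalue, which forces $A_1$ to be triangular in this basis. Then $A_0$ shares an eigenvector with $A_0^{-1}A_1=D_0^{-1}D_1$. The latter is diagonal with distinct entries, so this eigenvector is a coordinate vector. That is impossible for the positive matrix $A_0$, which proves (v). ∎

## 6 Conclusions

The second term in the optimal threshold and cost of mismatched CUSUM is set by the subexponential part of the prior, and is constant for geometric priors and irreducible POMDP models. Neither finite memory nor negative pre-change drift is needed. We have not treated priors with $\varrho=0$, reducible chains, or the rate at which the errors vanish.

## A Appendix

Positive constants $C$ and $\delta$ may change from line to line. Bounds involving a complex parameter $z$ are locally uniform in $z$, and $\theta=\operatorname{Re}z$.

### A.1 Transfer operators

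Fix $i\in\{0,1\}$, and let $\mathcal I_0=\mathcal I$ and $\mathcal I_1=(-\eta,\eta)$. Let $\mathsf X_i$ be the set of finite strings ending in $\Omega_i$. For a string $x$, $V(x)$ means $V$ of its last entry. With $r$ the memory rate of $g$, let $\mathcal B$ be the Banach space of measurable $u:\mathsf X_i\to\mathbb C$ with finite norm $\|u\|=|u|_V+[u]$, where
$$
|u|_V=\sup_x\frac{|u(x)|}{V(x)},\qquad [u]=\sup_{k\ge1}\sup_{x\sim_kx'}\frac{|u(x)-u(x')|}{r^kV(x)} .
$$

Let $Q$ be the restriction of $P$ to $\Omega_i$. Write $Q_x^n$ for integration over continuations $y\in\Omega_i^n$ of $x$. Under $Q_x^n$, the symbol $S_j$ denotes the sum of the first $j$ new increments. For $\theta\in\mathcal I_i$ define $K_z$ by
$$
K_z^nu(x)=Q_x^n[e^{zS_n}u(xy)].
$$

If $x\sim_kx'$, their sums $S_j$ along a common continuation differ by at most $Cr^k$, uniformly in $j$. Hence
$$
|K_z^nu(x)-K_z^nu(x')|\le Cr^k\big(K_\theta^n|u|(x)+r^n[u]K_\theta^nV(x)\big). \tag{9}
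$$
With $\Lambda_n(\theta)=|K_\theta^nV|_V$, it follows that
$$
\|K_z^nu\|\le C\Lambda_n(\theta)\big(|u|_V+r^n\|u\|\big). \tag{10}
$$
The family $K_z$ is locally bounded and pointwise analytic, so it is analytic in norm by Cauchy's formula.

By (10), $K_\theta$ has spectral radius $\lambda_i(\theta)=\lim_n\Lambda_n(\theta)^{1/n}$. We have $\lambda_0(0)\ge e^{-\varrho}$ and $\lambda_1(0)\ge1$. Since $\log\lambda_i$ is convex, $\lambda_i>0$ throughout $\mathcal I_i$.

**Lemma A.1.** *Under A(i)–(iii), the following hold for $\theta\in\mathcal I_i$.*

*(i) $\lambda_i(\theta)$ is an algebraically simple eigenvalue of $K_\theta$, and the rest of the spectrum lies in a smaller disc. The eigenprojection is $u\mapsto\ell(u)\xi$, with $\xi>0$ and $\ell(1)>0$.*

*(ii) $\lambda_i$ extends analytically near each point of $\mathcal I_i$, and $\|K_z^n\|\le C\lambda_i(\theta)^n$.*

*(iii) If $t\ne0$ and $\lambda_i(\theta)e^{\mathrm ia}$ is in the spectrum of $K_{\theta+\mathrm it}$, then (4) holds with this $t$ and $a$.*

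**Proof.** *Step 1: quasi-compactness.* Let $E_nu(x)$ be the value of $u$ at the last $n$ entries of $x$, or at $x$ itself if it is shorter. Then $\|E_n\|\le1$ and $|u-E_nu|_V\le r^n\|u\|$. So (10) gives $\|K_z^n(I-E_n)\|\le C\Lambda_nr^n$.

By A(ii),
$$
K_z^nE_nu(x)=\int_{\Omega_i^n}p_n(x,y)\frac{u(y)}{V(y)}\,(V\mu)^{\otimes n}(dy),
$$
where $|p_n(x,y)|\le C_nV(x)$, and $|p_n(x,y)-p_n(x',y)|\le C_nr^kV(x)$ for $x\sim_kx'$. Thus $K_z^nE_n=J_2J_1$, where $J_1u=u/V$ maps $\mathcal B$ boundedly into $L^2((V\mu)^{\otimes n})$ and $J_2$ maps back boundedly.

The operator $J_1J_2$ has a bounded kernel on a finite measure space, so it is compact. Therefore $(K_z^nE_n)^2$ is compact, and $K_z^{2n}$ is within $C\Lambda_n^2r^n$ of a compact operator. The essential spectral radius of $K_z$ is at most $\sqrt r\,\lambda_i(\theta)$.

*Step 2: positivity.* Put $K=K_\theta/\lambda_i(\theta)$. By Step 1 it has an eigenfunction $u$ with eigenvalue of modulus one. Since $|u|\le\|u\|K^nV$, the function $(s-K)^{-1}V$ is unbounded as $s\downarrow1$. So $1$ is a pole of the resolvent, of some order $d$.

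The operator $\Pi=\lim_{s\downarrow1}(s-1)^d(s-K)^{-1}$ is nonzero and positive. It satisfies $K\Pi=\Pi K=\Pi$, and $\Pi^2=0$ if $d>1$. By positivity $\xi:=\Pi V\ne0$. Choose $x_*$ with $\xi(x_*)>0$, and set $\ell(u)=\Pi u(x_*)/\xi(x_*)$. Then $\ell$ is positive, $\ell K=\ell$ and $\ell(V)=1$.

Call $v$ a *floor* if it depends only on the last entry and $0<v\le CV$. By A(ii),
$$
\ell((V-jv)_+)=\ell(K(V-jv)_+)\le C\mu((V-jv)_+)\to0\qquad(j\to\infty),
$$
so $\ell(v)>0$. Also, $Kv$ dominates a floor.

Call a non-negative $u\in\mathcal B$ *essential* if there are $n$ and a measurable $\underline u\ge0$ on $\Omega_i^n$, not almost everywhere zero, such that $u(x)\ge\underline u(y)$ whenever $x$ ends in $y$. There are two possibilities.

- If $u$ is essential, A(iii) shows that $K^ju$ dominates a floor for all large $j$. Hence $\ell(u)>0$.
- Otherwise $(u(y)-[u]r^nV(y))_+=0$ almost everywhere on $\Omega_i^n$, for each $n$. Then $K^nu\le2[u]r^nK^nV$. Hence $|K^nu|_V\to0$ and $\ell(u)=0$.

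Since $K\xi=\xi$, the function $\xi$ is essential. So it dominates a floor and $\ell(\xi)>0$. Thus $\Pi^2\ne0$, which gives $d=1$ and $\ell(\xi)=1$.

*Step 3: simplicity.* Suppose $Ku=e^{\mathrm ia}u$ and $\ell(u)=0$; the second condition is automatic if $e^{\mathrm ia}\ne1$. Let $v$ be the real or imaginary part of $u$. Then $K^nv\to v$ along a subsequence, and $\ell(v_+)=\ell(v_-)$.

If this common value were positive, Step 2 would give, for some $j$,
$$
\ell(|K^jv|)=\ell(|v|)-2\ell\big(\min(K^jv_+,K^jv_-)\big)<\ell(|v|).
$$
This contradicts the subsequential convergence, because $\ell(|K^nv|)$ is non-increasing. So $\ell(v_\pm)=0$, whence $|K^nv|_V\to0$ and $v=0$. This proves (i). Analytic perturbation of a simple isolated eigenvalue, together with (10), gives (ii).

*Step 4: complex parameters.* Under the hypothesis of (iii), Step 1 provides an eigenfunction $u$. Letting $n\to\infty$ in $|u|\le K^n|u|$ gives $|u|\le\ell(|u|)\xi$. Normalize so that $\ell(|u|)=1$, and put $U=u/\xi$. Then $|U|\le1$ and $\ell(\xi(1-|U|^2))=0$.

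Letting $n\to\infty$ in (9) gives $|u(x)-u(x')|\le Cr^k\xi(x)$ for $x\sim_kx'$, and the same bound for $\xi$. So $U$ has fading memory.

Fix $j\ge1$. For $x\in\mathsf X_i$ and $y\in\Omega_i^j$, let
$$
W(xy)=1-\operatorname{Re}\big[\overline{U(x)}\,U(xy)\,e^{\mathrm itS_j-\mathrm iaj}\big],
$$
and let $W=0$ on other strings. Then $\xi W$ is a non-negative element of $\mathcal B$, and $K^j(\xi W)=\xi(1-|U|^2)$. So $\xi W$ is not essential.

The last $k+j+1$ entries determine $W$ to within $Cr^k$, uniformly in $j$, and $\xi$ dominates a floor. Hence $W(\Phi_0^{k+j})\le Cr^k$ for almost every path in $\Omega_i$. Since $|1-\zeta|^2\le2(1-\operatorname{Re}\zeta)$ for $|\zeta|\le1$, this gives (4). ∎

From now on, multiply $Q$ on $\Omega_0$ by the constant that makes $\lambda_0(0)=e^{-\varrho}$. This constant is $1$ when $T=\infty$. Conditioning on $\tau_a>n$ removes the clock, so
$$
\mathsf E[\,\cdot\mid\tau_a>n]=\frac{Q_\nu^n[\,\cdot\,]}{Q_\nu^n[1]},\qquad
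e^{\varrho n}Q_\nu^n[1]=q_0+O(e^{-\delta n}),\quad q_0>0. \tag{11}
$$
Consequently $\lambda_0=e^{\Upsilon_0-\varrho}$ and $\lambda_1=e^{\Upsilon_1}$. Put $\vartheta_0=\theta_+$ and $\vartheta_1=0$. Then $\lambda_i(\vartheta_i)=1$ and $\lambda_i'(\vartheta_i)>0$.

### A.2 Factorization of the running maximum

Let $\Sigma_n=\sum_{j\le n}|F_j|$, and for $\varepsilon>0$ let
$$
D_n=\{\tau_a>n/2\}\cup\{S_l-S_j\le\varepsilon n\text{ for some }0\le j<l\le n\text{ with }l-j\ge n/2\}.
$$

**Lemma A.2.** *For small $\varepsilon>0$, we have $\mathsf E[V(\Phi_n)e^{\varepsilon\Sigma_n};D_n]\le Ce^{-\delta n}$. For the chain started from a history $x\in\mathsf X_1$, the same holds with $CV(x)$ in place of $C$.*

**Proof.** Choose a small $s>0$ with $\lambda_0(-s)\le e^{-\varrho/2}$ and $\lambda_1(-s)<1$. On $\{\tau_a=t\}$, the first $t-1$ steps are governed by $e^{o(t)}Q_\nu^{t-1}$, by (2) and (11). The next step has kernel at most $P+R$, and later steps follow $P$ on $\Omega_1$.

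Cut the path at $j$, $l$ and the change, and apply Lemma A.1(ii) to each piece. For $0\le j\le l\le n$ and $0\le t\le n+1$, this gives
$$
\mathsf E\big[V(\Phi_n)e^{-s(S_l-S_j)};\ \tau_a\wedge(n+1)=t\big]\le Ce^{-\delta\max(t,\,l-j)} .
$$
Markov's inequality and a union bound show that $\mathsf E[V(\Phi_n);D_n]\le Ce^{-\delta n}$, uniformly for small $\varepsilon$.

By A(ii), $\mathsf E[V(\Phi_n)e^{\eta\Sigma_n}]\le C^{n+1}$. Hölder's inequality with exponent $\eta/\varepsilon$ gives the claim once $\varepsilon$ is small enough. The proof from a history $x$ is the same. ∎

Define
$$
\phi_n^0(z)=e^{-\varrho n}\,\mathsf E[e^{zM_n}\mid\tau_a>n],\qquad \phi_n^1(z)=\mathsf E[e^{zM_n};\tau_a\le n].
$$

**Lemma A.3.** *On an open strip around $\operatorname{Re}z=\vartheta_i$ there are analytic $\mathsf a_j(z)\in\mathcal B^*$ and $\mathsf b_j(z)\in\mathcal B$, of norm $O(e^{-\delta j})$, such that*
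$$
\phi_n^i(z)=\sum_{j+l\le n}\mathsf a_jK_z^{\,n-j-l}\mathsf b_l+O(e^{-\delta n}). \tag{12}
$$

**Proof.** Let $k=\lfloor n/2\rfloor$. The largest sum over a segment that contains the time $k$ is
$$
M_n'=\mathcal X_k+\max_{k\le l\le n}(S_l-S_k).
$$
Define $\mathsf B_l(x)=Q_x^l[\exp(z\max_{0\le j\le l}S_j)]$ and
$$
\mathsf A_j(u)=\begin{cases}q_0^{-1}Q_\nu^j[e^{z\mathcal X_j}u(\Phi_0^j)],&i=0,\\[2pt] \mathsf E[e^{z\mathcal X_j}u(\Phi_0^j);\tau_a\le j],&i=1.\end{cases}
$$
By the Markov property, $\mathsf A_k\mathsf B_{n-k}$ equals $q_0^{-1}Q_\nu^n[e^{zM_n'}]$ if $i=0$, and $\mathsf E[e^{zM_n'};\tau_a\le k]$ if $i=1$.

Put $\mathsf a_0=\mathsf A_0$, $\mathsf b_0=1$, $\mathsf a_j=\mathsf A_j-\mathsf A_{j-1}K_z$ and $\mathsf b_l=\mathsf B_l-K_z\mathsf B_{l-1}$. Telescoping gives
$$
\mathsf A_k\mathsf B_{n-k}=\sum_{j\le k,\ l\le n-k}\mathsf a_jK_z^{\,n-j-l}\mathsf b_l . \tag{13}
$$

Let $\psi(s)=e^{zs_+}-e^{zs}$, which vanishes for $s\ge0$. Then
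$$
\mathsf b_l(x)=Q_x^l\big[\psi\big(\max_{1\le j\le l}S_j\big)\big].
$$
For $i=0$, we have $\mathsf a_j(u)=q_0^{-1}Q_\nu^j[\psi(\mathcal X_{j-1}+F_j)u]$. For $i=1$,
$$
\mathsf a_j(u)=\mathsf E[\psi(\mathcal X_{j-1}+F_j)u;\tau_a<j]+\mathsf E[e^{z\mathcal X_j}u;\tau_a=j].
$$

*The case $i=0$.* Here $\theta>0$, so $\psi$ is bounded and Lipschitz. Hence $\|\mathsf a_j\|+\|\mathsf b_j\|\le C\Lambda_j(0)\le Ce^{-\varrho j}$.

If $M_n\ne M_n'$, the maximum is attained on a segment of length at most $n/2$. Therefore
$$
Q_\nu^n\big|e^{zM_n}-e^{zM_n'}\big|\le2\sum_{0\le l-j\le n/2}\nu K_0^jK_\theta^{l-j}K_0^{n-l}1
\le Cn^2e^{-\varrho n/2}\max(1,\lambda_0(\theta))^n .
$$
This is exponentially small in a narrow strip.

*The case $i=1$.* For $|\theta|<\varepsilon$, both $\psi$ and its derivative are bounded by $Ce^{\varepsilon|s|}$. Off $D_j$ we have $\tau_a<j$ and $S_j>\varepsilon j$. So the integrands defining $\mathsf a_j$ and $\mathsf b_j$ vanish there. For large $j$ they still vanish after a bounded perturbation of the sums, which controls $[\mathsf b_j]$. Lemma A.2 now gives $\|\mathsf a_j\|+\|\mathsf b_j\|\le Ce^{-\delta j}$.

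Off $D_n$, a segment ending before $k$ is improved by extending it to $n$. Likewise, one starting after $k$ is improved by extending it to $0$. Hence $M_n=M_n'$ and $\tau_a\le k$ off $D_n$. Lemma A.2 gives $\phi_n^1-\mathsf A_k\mathsf B_{n-k}=O(e^{-\delta n})$.

In both cases, narrowing the strip makes the exponential growth rate of $\|K_z^n\|$ as small as we wish. The terms of (12) missing from (13) have $\max(j,l)\ge n/2$, so their sum is exponentially small. For $i=0$, the same holds for the error caused by the remainder in (11). ∎

**Lemma A.4.**

*(i) In a complex neighborhood of $\vartheta_i$, $\phi_n^i(z)=\chi_i(z)\lambda_i(z)^n+O(e^{-\delta n})$, with $\chi_i$ analytic.*

*(ii) The series $Z_i(z)=\sum_n\phi_n^i(z)$ converges for $\operatorname{Re}z<\vartheta_i$. It continues analytically to each point $\vartheta_i+\mathrm it$ with $t\ne0$.*

*(iii) If $F$ is non-lattice on $\Omega_0$ and $t\ne0$, then $\phi_n^0$ is exponentially small, uniformly near $\theta_++\mathrm it$.*

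**Proof.** For (i), insert the spectral decomposition $K_z^n=\lambda_i(z)^n\Pi_z+O(e^{-\delta n})$ into (12). This gives the claim with $\chi_i=\sum_{j,l}\lambda_i^{-j-l}\mathsf a_j\Pi_z\mathsf b_l$.

Convergence in (ii) follows from (i), since $\lambda_i'(\vartheta_i)>0$ and $M_n\ge0$. By (12), $Z_i$ differs from $(\sum_j\mathsf a_j)(I-K_z)^{-1}(\sum_l\mathsf b_l)$ by a function analytic on the strip. Lemma A.1(iii) and A(v) show that the inverse exists at the stated points.

In (iii), $K_{\theta_++\mathrm it}$ has spectral radius less than one. Some power has norm less than one, and this persists nearby. Now apply (12). ∎

### A.3 Proof of Proposition 3.1

We use two Tauberian theorems.

- *Ingham* [8, Thm. 1.1]. Let $\varphi$ be the sum of a non-decreasing function and a linear function on $[0,\infty)$. Suppose its Laplace transform converges for $\operatorname{Re}s>0$ and, after subtracting $c/s$, continues analytically to $\operatorname{Re}s=0$. Then $\varphi(x)\to c$.
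- *Wiener–Ikehara* [13]. Let $N$ be a measure on $[0,\infty)$. Suppose its Laplace transform converges for $\operatorname{Re}s>1$ and, after subtracting $c/(s-1)$, continues analytically to $\operatorname{Re}s=1$. Then $e^{-x}N[0,x]\to c$.

**Step 1: the constants.** Lemma A.4(i) gives $c_0=\chi_0(\theta_+)$. This is positive by Lemma A.1(i), because $M_n\ge S_n$.

Next, $\chi_1(0)=1$, and $\mathsf E[M_n;\tau_a>n]\to0$ by Lemma A.2. Differentiating Lemma A.4(i) at $0$, using Cauchy's estimate for the remainder, shows that $d_1$ exists and $\chi_1'(0)=d_1-m_1\mathsf E\tau_a$.

**Step 2: delay.** We have $\mathsf{MDD}(H)=\sum_n\mathsf P\{\tau_a\le n,\ M_n<H\}$. This function is non-decreasing, with Laplace transform $Z_1(-s)/s$. Near zero,
$$
Z_1=\frac{\chi_1}{1-\lambda_1}+\sum_n(\phi_n^1-\chi_1\lambda_1^n).
$$
The last sum is analytic and equals $-\mathsf E\tau_a$ at zero. Also,
$$
\lambda_1(-s)=1-m_1s+\tfrac12(\Upsilon_1''(0)+m_1^2)s^2+O(s^3).
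$$
Hence $Z_1(-s)=1/(m_1s)+\mathcal V+O(s)$. By Lemma A.4(ii), Ingham's theorem applies to $\mathsf{MDD}(H)-H/m_1$ and gives the first part of (7).

**Step 3: localization.** Let $N_n(dx)=e^{-\varrho n}\mathsf P\{M_n\in dx\mid\tau_a>n\}$ and $\Gamma=\Upsilon_0-\varrho$. Then
$$
\mathsf{MDE}(H)=\sum_n\mathsf P\{\tau_s\le n<\tau_a\}=\sum_nw_nN_n[H,\infty). \tag{14}
$$
For real $\theta$ near $\theta_+$, both $N_n[H,\infty)$ and $e^{-\theta_+H-HG(n/H)}$ are at most $Ce^{n\Gamma(\theta)-\theta H}$.

Fix $\epsilon>0$. Take $\theta$ slightly below $\theta_+$ when $n>(s^*+\epsilon)H$, and slightly above when $n<(s^*-\epsilon)H$. Since $w_n=e^{o(n)}$, the indices with $|n/H-s^*|>\epsilon$ contribute $O(e^{-(\theta_++\delta)H})$ to (14). The same holds with $w_n$ replaced by $1$. In Case G, these indices contribute $O(e^{-\delta H})$ to (6).

**Step 4: Case P.** The measure $N(dx)=e^{(1+\theta_+)x}\sum_nN_n(dx)$ has Laplace transform $Z_0(\theta_++1-s)$. By Lemma A.4, its only singularity on $\operatorname{Re}s=1$ is a simple pole at $1$, with residue $c_0/\check m_+$. The Wiener–Ikehara theorem and integration by parts give
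$$
\sum_nN_n[H,\infty)\sim\frac{c_0}{\theta_+\check m_+}e^{-\theta_+H}.
$$
For $|n/H-s^*|\le\epsilon$ we have $w_n/\Psi(H)=1+O(\epsilon)+o(1)$. Step 3 now gives (7). The stated properties of $\Psi$ are immediate.

**Step 5: Case G.** Put $\sigma^2=\Gamma''(\theta_+)$. Under the probability measure proportional to $e^{\theta_+S_n}Q_\nu^n$, the variance of $S_n$ is $n\sigma^2+O(1)$, by the spectral decomposition. Its characteristic function tends to zero at each $t\ne0$, by Lemma A.1(iii). This is incompatible with bounded variance, so $\sigma^2>0$.

We claim that, along any sequence with $H\to\infty$ and $n/H\to s^*$,
$$
N_n[H,\infty)\sim\frac{c_0}{\theta_+\sqrt{2\pi n\sigma^2}}\;e^{-\theta_+H-HG(n/H)}. \tag{15}
$$
Choose $\theta\to\theta_+$ with $\Gamma'(\theta)=H/n$. Then $\theta H-n\Gamma(\theta)=\theta_+H+HG(n/H)$. Let $\tilde N$ be the image under $x\mapsto x-H$ of the measure $\sqrt{2\pi n\sigma^2}\,e^{\theta x-n\Gamma(\theta)}N_n(dx)$.

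If $\varphi$ is continuous and integrable, with compactly supported Fourier transform $\hat\varphi$, then
$$
\tilde N(\varphi)=\sqrt{\frac{n\sigma^2}{2\pi}}\int\hat\varphi(t)\,e^{-\mathrm itH-n\Gamma(\theta)}\phi_n^0(\theta+\mathrm it)\,dt .
$$
Since $\Gamma(\theta)\to0$, Lemma A.4(iii) makes the part away from $t=0$ negligible. Near zero, by Lemma A.4(i), the integrand is
$$
\hat\varphi(t)\,\chi_0(\theta+\mathrm it)\exp\{n[\Gamma(\theta+\mathrm it)-\Gamma(\theta)-\mathrm it\Gamma'(\theta)]\}+O(e^{-\delta n}).
$$
The exponential has modulus at most $e^{-n\sigma^2t^2/4}$ there. Rescaling $t$ by $\sqrt n$ and using dominated convergence gives $\tilde N(\varphi)\to c_0\int\varphi$.

Now fix a strictly positive such $\varphi$. Applying the limit to $\varphi(x)e^{\mathrm isx}$ and using Lévy's continuity theorem shows that $\tilde N$ converges vaguely to $c_0\,dx$. The Fourier bound is the same for all translates of $\varphi$, so the $\tilde N$-mass of unit intervals is uniformly bounded. Therefore $\int_{[0,\infty)}e^{-\theta x}\tilde N(dx)\to c_0/\theta_+$, which is (15).

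The term $n=\lfloor s^*H\rfloor$ gives $\Psi(H)\ge e^{-o(H)}$, and Step 3 gives $\Psi(H)\le e^{o(H)}$. So the errors in Step 3 are negligible in relative terms. We may thus restrict (6) and (14) to $|n/H-s^*|\le\epsilon_H$, with $\epsilon_H\to0$ slowly. On this range (15) is uniform, and $n\sigma^2\sim\check m_+^2\gamma^2H$. Summing gives (7).

Finally, on $|n/H-s^*|\le2\epsilon$ the derivative of $HG(n/H)$ with respect to $H$ is $\theta-\theta_+=O(\epsilon)$. Together with Step 3, this gives $\Psi(H+a)/\Psi(H)\to1$ uniformly for bounded $a$. ∎

### A.4 Proof of Proposition 3.2

The function $\Psi$ is positive and continuous on $[1,\infty)$, and $\log\Psi(H)=o(H)$. So (8) has solutions for large $\kappa$, and they tend to infinity.

By (7) and (8), $\kappa\,\mathsf{MDE}(H_\kappa)\to1/(m_1\theta_+)$. Prop. 3.1 then gives, uniformly for bounded $a$,
$$
\bar J(H_\kappa+a,\kappa)-\frac{H_\kappa}{m_1}-\mathcal V\longrightarrow\frac1{m_1}\Big(a+\frac{e^{-\theta_+a}}{\theta_+}\Big). \tag{16}
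$$
The right side has its unique minimum at $a=0$.

It remains to exclude large $|a|$. We have $\mathsf{MDD}(H)\ge H/m_1-C$ for all $H>0$. The function $\mathsf{MDE}$ is non-increasing, and $\mathsf{MDE}(H-1)\ge e^{\theta_+/2}\mathsf{MDE}(H)$ for large $H$. Hence, for large $\kappa$ and all $a>-H_\kappa$, the left side of (16) is at least
$$
a/m_1-C+C^{-1}e^{\theta_+|a|/2}\,\mathbf 1\{a<0\}.
$$
This tends to infinity as $|a|\to\infty$. Both conclusions now follow from (16). ∎

### A.5 Proof of Proposition 4.1

Assumption A holds with $V=1$, $\theta_+=1$ and $\check m_+=m_1=\varrho+D(\pi_1\|\pi_0)$.

**Step 1: the Bayes rule.** By lack of memory, $\mathsf{MDE}=p^{-1}\mathsf P\{\tau_s<\tau_a\}$ for every stopping rule. Shiryaev's theorem [17] states that a positive combination of mean delay and false alarm probability is minimized by a threshold rule for the posterior odds. These odds equal $p(e^{\mathcal X_n^s}-1)$, where
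$$
\mathcal X_n^s=\log\sum_{j=0}^ne^{S_n-S_j}.
$$
So, for large $\kappa$, $J^{\rm opt}(\kappa)$ is the optimal cost among threshold rules for $\mathcal X^s$. A superscript $s$ denotes quantities defined from this statistic.

**Step 2: Lemma A.3 holds for $\mathcal X^s$.** The functions $\mathsf b_l$ are unchanged. To bound $\mathsf a_n$ and the error in replacing $M_n^s$ by $M_n'^{\,s}$, we must bound $|x^z-x'^z|$ for the two pairs
$$
(x,x')=(e^{\mathcal X_n^s},\ e^{\mathcal X_n^s}-1)\qquad\text{and}\qquad(x,x')=(e^{M_n^s},\ e^{M_n'^{\,s}}).
$$
Let $k=\lfloor n/2\rfloor$, and let $\Delta_n$ be the sum of $e^{S_l-S_j}$ over $0\le j\le l\le n$ with $l\le k$ or $j>k$. Both pairs satisfy
$$
e^{S_n}\le x'\le x\le\sum_{j\le l\le n}e^{S_l-S_j},\qquad x-x'\le\Delta_n .
$$
Considering $x'/x\ge\frac12$ and $x'/x<\frac12$ separately gives
$$
|x^z-x'^z|\le C\max(x^\theta,x'^\theta)\,(1-x'/x)^{1/2}.
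$$

Before the change, Cauchy–Schwarz bounds $e^{-\varrho n}\mathsf E_0|x^z-x'^z|$ by
$$
C\big(e^{-\varrho n}\mathsf E_0x^{2\theta-1}\big)^{1/2}\big(e^{-\varrho n}\mathsf E_0\Delta_n\big)^{1/2}
\le Cn^C\,e^{n\Gamma(2\theta-1)/2}\,e^{-\varrho n/4}.
$$
This is exponentially small for $\theta$ near $1$.

For $\theta$ near $0$, we have $\max(x^\theta,x'^\theta)\le Cn^Ce^{|\theta|\Sigma_n}$, and Lemma A.2 handles $D_n$. Off $D_n$, the first pair has $1-x'/x\le e^{-\varepsilon n}$. For the second pair, extending each segment in $\Delta_n$ to $n$ or to $0$ gives $1-x'/x\le(n+1)^2e^{-\varepsilon n}$. Since $\mathsf Ee^{|\theta|\Sigma_n}\le C^{(n+1)|\theta|/\eta}$, these contributions are exponentially small in a narrow strip.

The rest of the proofs of Props. 3.1 and 3.2 uses only Lemma A.3 and the bounds $(S_n)_+\le M_n\le\Sigma_n+\log(n+1)$. Both propositions therefore hold for $\mathcal X^s$, and
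$$
\bar J^*(\kappa)-J^{\rm opt}(\kappa)\to m_1^{-1}\big[\log(c_0/c_0^s)+d_1^s-d_1\big]. \tag{17}
$$

**Step 3: the constant.** The estimates above allow $M_n$ to be replaced by $M_n'$ in (5), for both statistics. Write
$$
M_n'=S_n+(\mathcal X_k-S_k)+\max_{k\le l\le n}(S_l-S_n).
$$
Only the middle term depends on the statistic. It increases to $A=\log\max_je^{-S_j}$ for CUSUM, and to $A^s=\log\sum_je^{-S_j}$ for $\mathcal X^s$.

On the first $n$ observations, $e^{S_n-\varrho n}d\mathsf P_0=d\mathsf P_1$, and the last two terms are independent under $\mathsf P_1$. Hence
$$
c_0/c_0^s=\mathsf E_1e^A/\mathsf E_1e^{A^s}=p\,\mathsf E_1e^A .
$$

For small $\epsilon>0$ we have $\mathsf E_1e^{-(1+\epsilon)F_1}<1$. Minkowski's inequality gives $e^{A^s}\in L^{1+\epsilon}(\mathsf P_1)$, so $\mathsf EA^s=p\,\mathsf E_1[A^se^{A^s}]$ is finite. Monotone convergence gives $d_1^s-d_1=\mathsf E[A^s-A]$. The bracket in (17) is therefore
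$$
\mathsf E\Big[\log\frac{pe^{A^s}}{e^A/\mathsf E_1e^A}\Big]=D(\mathsf P^Y\|\mathsf P^{\max})<\infty .
$$

Suppose this vanishes. Then $\sum_je^{-S_j}=c\max_je^{-S_j}$ almost surely under $\mathsf P_1$, for a constant $c$. The same identity holds for the shifted sequence. With $x=\max_{j\ge1}e^{-S_j}$, the two identities give $1+cx=c\max(1,x)$, so $x=1-1/c<1$.

Thus $A=0$ almost surely, and likewise for the shifted sequence. It follows that $e^{-F_1}=x$ is constant, which contradicts $\pi_0\ne\pi_1$. ∎
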